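# How Rich Must a Constrained Zonotope Be? Representation Size and Accuracy of the Two-Step Minkowski Difference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step approach of Yang, Zhang, Jeannin and Ozay under-approximates the Minkowski difference of a constrained zonotope and a zonotope. It is exact if the minuend's representation is "rich" enough. We ask how many generators this takes, when the minuend is full-dimensional and its representation is fixed before the subtrahend is known. For exactness, the minimum equals the number of facet directions of the minuend. We then allow the result to be as conservative as subtracting a $\lambda$ times larger zonotope. If $q\ge2$ unit facet normals are pairwise $\delta$-separated up to sign, $\Omega(q\delta^2/(\lambda^5\log q))$ generators are still necessary. For a zonotope in $\mathbb R^n$ with $O(n^2)$ generators, this gives $\Omega(2^n/(n^2\lambda^5))$, whereas $2^n-1$ generators achieve exactness. A large saving is possible when the normals are crowded. We give polygons with $q$ facet directions for which $O(\varepsilon^{-2}\log q)$ generators achieve $\lambda=1+\varepsilon$, with an explicit choice in the first step. The lower bounds need no complexity assumption and hold already for line segments as subtrahends.

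## I. Introduction

*1) Minkowski Difference of Constrained Zonotopes:* Each step of backward reachability analysis under additive uncertainty subtracts a disturbance set from the current target set. This is easy in halfspace representation (H-Rep) [1], but H-Reps can become very large under Minkowski addition. The constrained generator representation (CG-Rep) [2] supports addition, intersection and linear maps at little cost. Subtraction is its weak point, because the exact formula doubles the number of generators for each generator of the subtrahend [3].

Yang et al. [4] avoid this growth with a two-step approach. Step I encloses the subtrahend in a set with the minuend's template, and Step II shortens the minuend's generators accordingly. Vinod et al. [5] replace the linear program of Step I by a least-squares formula. When the minuend is a zonotope in generator representation, the accuracy of the containment test behind Step I is bounded in [6]. That bound concerns feasibility and does not control the set returned by Step II.

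*2) Rich Representations:* The result depends on which CG-Rep of the minuend is used. From an H-Rep with $\ell$ rows in $\mathbb R^n$, [4, Theorem 3] builds a CG-Rep with $n+\ell$ generators for which the approach is exact. A related construction appears in [5]. The authors of [4] suggest enriching a compact CG-Rep gradually, and they leave the trade-off between size and accuracy for future work.

These conditions for exactness are only sufficient. The hardness result [4, Proposition 1] excludes an efficient exact algorithm unless P $=$ NP. It does not say whether a small rich CG-Rep exists for a given polytope, and it does not address approximation. We know of no earlier lower bound on the size of a rich CG-Rep.

*3) Extended Formulations:* A CG-Rep describes a polytope as a projection of another polytope. The size of such descriptions is governed by nonnegative factorizations of the slack matrix [7], and it can be logarithmic in the number of facets [8]. We adapt the argument of [7] to show that a rich CG-Rep must also factorize a second matrix, approximately. Its entries are $|h^\top g|$, where $h$ is a facet normal and $g$ is an arbitrary vector.

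*4) Contributions:* Let $r_\lambda(\mathcal P)$ be the least number of generators with which the two-step approach can return a superset of $\mathcal P\ominus\lambda\mathcal Z$ for every centered zonotope $\mathcal Z$ (Definition 1). For full-dimensional polytopes $\mathcal P$, we prove the following.

*i)* The number $r_1(\mathcal P)$ equals the number of facet directions of $\mathcal P$ (Theorem 1). Hence no polytope has a CG-Rep that is exact for all subtrahends and has fewer generators than half its number of facets.

*ii)* If the facet normals are well separated, a moderate factor $\lambda$ saves little (Theorem 2). There are zonotopes for which every finite $\lambda$ requires exponentially many generators. For fixed $\lambda$, enrichment can cause an exponential increase in size already in $\mathbb R^3$ (Sec. VIII).

*iii)* Some separation assumption is necessary. For a family of polygons, passing from $\lambda=1$ to any fixed $\lambda>1$ reduces the size from linear to logarithmic (Theorem 3). For its analogue in fixed dimension $n$, the size drops from $\Theta(L^{n-1})$ to between $L^{n-3}$ and $L^{n-2}$, up to logarithmic factors, where $L$ is a grid size.

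## II. Notations & Preliminaries

Absolute values and inequalities of matrices are element-wise. We write $H^+$ for the pseudoinverse of $H$, and $\operatorname{cone}(\Phi)=\{\Phi s\mid s\ge0\}$. A CG-Rep with $N$ generators is

$$\langle G,c,A,b\rangle=\{c+G\theta\mid \theta\in\mathbb R^N,\ A\theta=b,\ |\theta|\le\mathbf 1\}.$$

A zonotope $\langle G,c\rangle$ has no equality constraints. The Minkowski difference is $\mathcal P\ominus\mathcal Z=\{x\mid x+\mathcal Z\subseteq\mathcal P\}$. The center of $\mathcal Z$ only translates the result, so we take $\mathcal Z=\langle G',0\rangle$ throughout.

In the form given in [4, Theorems 1 and 2], Step I selects a matrix $\Gamma$ such that

$$G\Gamma=G',\qquad A\Gamma=0,\qquad |\Gamma|\mathbf 1\le\mathbf 1. \tag{1}$$

Step II returns the following subset of $\langle G,c,A,b\rangle\ominus\mathcal Z$:

$$\mathcal{CZ}_{\rm d}(\Gamma)=\{c+G\theta\mid A\theta=b,\ |\theta|\le\mathbf 1-|\Gamma|\mathbf 1\}. \tag{2}$$

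**Lemma 1** ([1, Theorem 2.3])**.** $\{x\mid Hx\le a\}\ominus\langle G',0\rangle=\{x\mid Hx\le a-|HG'|\mathbf 1\}$.

**Lemma 2** (Kaibel and Weltge [9])**.** Let $\mathcal S,\mathcal T$ be families of subsets of $\{1,\dots,m\}$ such that $|S\cap T|\ne1$ for all $(S,T)\in\mathcal S\times\mathcal T$. Then $\mathcal S\times\mathcal T$ contains at most $2^m$ pairs of disjoint sets.

## III. Problem Description

**Assumption 1.** The minuend $\mathcal P\subseteq\mathbb R^n$ is a polytope with nonempty interior.

A *facet direction* of $\mathcal P$ is a line spanned by a facet normal. Their number $p(\mathcal P)$ lies between half the number of facets and the number of facets.

**Definition 1.** Let $\lambda\ge1$. A CG-Rep of $\mathcal P$ is *$\lambda$-rich* if, for every $\mathcal Z=\langle G',0\rangle$ with $\mathcal P\ominus\lambda\mathcal Z\neq\emptyset$, some solution $\Gamma$ of (1) satisfies

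$$\mathcal P\ominus\lambda\mathcal Z\subseteq\mathcal{CZ}_{\rm d}(\Gamma).$$

The least number of generators of a $\lambda$-rich CG-Rep is $r_\lambda(\mathcal P)$.

Our goal is to determine $r_\lambda(\mathcal P)$. This number is nonincreasing in $\lambda$ and invariant under invertible affine maps, and $\lambda=1$ means exactness. One CG-Rep must serve all subtrahends. This models the situation in [4], where the subtrahend includes a linearization error that is not known beforehand.

Definition 1 allows any solution of (1). Our lower bounds therefore cover the linear program of [4], the formula of [5], and every other rule for selecting $\Gamma$.

**Remark 1.** The lower bounds on $r_\lambda$ use only segments $\mathcal Z=\langle g,0\rangle$. For these, $\mathcal P\ominus\mathcal Z=(\mathcal P-g)\cap(\mathcal P+g)$ needs only twice as many generators as $\mathcal P$. So the bounds do not come from the complexity of the true difference.

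Nor do they come from the encoding (1). Suppose that Step I uses any enclosure $\langle G\operatorname{diag}\sigma,c_{\rm s},A\operatorname{diag}\sigma,b_{\rm s}\rangle$ of the segment, with $0\le\sigma\le\mathbf 1$. Write $\pm g=c_{\rm s}+G(\mu\pm\gamma)$, where $A(\mu\pm\gamma)=b_{\rm s}$ and $|\mu\pm\gamma|\le\sigma$. Then $\gamma$ solves (1) and $|\mu|+|\gamma|\le\sigma$. Step II returns

$$\{c-c_{\rm s}+G\theta\mid A\theta=b-b_{\rm s},\ |\theta|\le\mathbf 1-\sigma\},$$

and the substitution $\theta\mapsto\theta+\mu$ shows that this set lies in $\mathcal{CZ}_{\rm d}(\gamma)$.

## IV. Richness as a Factorization Property

We give one necessary and one sufficient condition for richness.

**Proposition 1.** Let $h_1,\dots,h_q$ be facet normals of $\mathcal P$, and suppose that $\mathcal P$ has a $\lambda$-rich CG-Rep with $N$ generators. Then there are $y_1,\dots,y_q\in\mathbb R^N_{\ge0}$ and a measurable map $s:\mathbb R^n\to\mathbb R^N_{\ge0}$ such that

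$$|h_j^\top g|\le y_j^\top s(g)\le\lambda|h_j^\top g|\qquad\text{for all } j \text{ and } g. \tag{3}$$

*Proof.* Let $h_j^\top x\le a_j$ define facet $j$. By linear programming duality, there is $\nu_j$ such that $z_j=G^\top h_j-A^\top\nu_j$ satisfies $a_j=h_j^\top c+\nu_j^\top b+\|z_j\|_1$. Put $y_j=|z_j|$. Whenever $x=c+G\theta$ and $A\theta=b$, we have

$$a_j-h_j^\top x=\|z_j\|_1-z_j^\top\theta\ge y_j^\top(\mathbf 1-|\theta|). \tag{4}$$

Fix $g$. Choose $x_j$ in the relative interior of facet $j$, and choose $g_j\in\{g,-g\}$ with $h_j^\top g_j\ge0$. For sufficiently small $\tau>0$, all the points $x_j-2\lambda\tau g_j$ lie in $\mathcal P$. Hence $x_j-\lambda\tau g_j\in\mathcal P\ominus\lambda\langle\tau g,0\rangle$ for every $j$.

By richness, these $q$ points lie in $\mathcal{CZ}_{\rm d}(\gamma)$ for a single vector $\gamma$ with $G\gamma=\tau g$ and $A\gamma=0$. Eqs. (2) and (4) give

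$$\lambda\tau|h_j^\top g|\ge y_j^\top|\gamma|\ge|z_j^\top\gamma|=\tau|h_j^\top g|.$$

So $|\gamma|/\tau$ is a nonnegative solution of (3). Let $s(g)$ be the nonnegative solution of least Euclidean norm. This map is semialgebraic and hence measurable. ∎

**Proposition 2.** Let $\mathcal P=\{x\mid Hx\le a\}$, and let $\Phi\ge0$ have $N$ columns. Suppose that for every $G'$ there is $\Gamma_0$ with $\Phi\Gamma_0=HG'$ and

$$a-Hx-\Phi|\Gamma_0|\mathbf 1\in\operatorname{cone}(\Phi)\qquad\text{for all }x\in\mathcal P\ominus\lambda\langle G',0\rangle. \tag{5}$$

Then $r_\lambda(\mathcal P)\le N$.

*Proof.* Delete the zero columns of $\Phi$. If $s\ge0$ and $Hx+\Phi s=a$, then $x\in\mathcal P$. Since $\mathcal P$ is bounded, all such $s$ satisfy $s\le\bar s\mathbf 1$ for some $\bar s>0$, and $H^+H=I$. With $\Pi=I-HH^+$ and $a'=a-\bar s\Phi\mathbf 1$, define

$$G=\bar sH^+\Phi,\qquad c=H^+a',\qquad A=\bar s\Pi\Phi,\qquad b=-\Pi a'.$$

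Under the substitution $s=\bar s(\mathbf 1-\theta)$, the equations $x=c+G\theta$ and $A\theta=b$ are equivalent to $Hx+\Phi s=a$. Thus $\langle G,c,A,b\rangle\subseteq\mathcal P$, and (5) with $G'=0$ gives equality.

The matrix $\Gamma=\Gamma_0/\bar s$ satisfies both equations in (1). For $x\in\mathcal P\ominus\lambda\langle G',0\rangle$, condition (5) gives $s\ge|\Gamma_0|\mathbf 1$ with $Hx+\Phi s=a$. The corresponding $\theta$ satisfies $0\le\theta\le\mathbf 1-|\Gamma|\mathbf 1$. Hence $\Gamma$ solves (1) and $x\in\mathcal{CZ}_{\rm d}(\Gamma)$. ∎

## V. The Number of Generators Needed for Exactness

**Theorem 1.** Under Assumption 1, $r_1(\mathcal P)=p(\mathcal P)$.

*Proof.* Let $p=p(\mathcal P)$, and pick one facet normal $h_j$ for each facet direction. For $\lambda=1$, Eq. (3) places the $p$ functions $g\mapsto|h_j^\top g|$ in the span of the $N$ components of $s$. These $p$ functions are linearly independent. Indeed, at a point of $h_j^\perp$ that lies on no other $h_k^\perp$, the $j$th function is the only one that is not differentiable. Hence $N\ge p$.

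For the converse, we use a variant of the constructions in [4], [5] with one generator per slab. After scaling the $h_j$, write $\mathcal P=\{x\mid|Hx-\mu|\le\mathbf 1\}$, where $H$ has rows $h_j^\top$. Substituting $\theta=Hx-\mu$ gives

$$\mathcal P=\langle H^+,H^+\mu,\Pi,-\Pi\mu\rangle,\qquad \Pi=I-HH^+.$$

The equations in (1) have the unique solution $\Gamma=HG'$. For this $\Gamma$, the set (2) is $\{x\mid|Hx-\mu|\le\mathbf 1-|HG'|\mathbf 1\}$, which equals $\mathcal P\ominus\mathcal Z$ by Lemma 1. If it is nonempty, then also $|\Gamma|\mathbf 1\le\mathbf 1$. ∎

**Remark 2.** Up to a factor of two, the lower bound holds for every method that keeps the minuend's template, including the bilinear program of [4]. Suppose that every nonempty $\mathcal P\ominus\mathcal Z$ has the form $\langle G\operatorname{diag}\sigma,c_{\rm d},A\operatorname{diag}\sigma,b_{\rm d}\rangle$.

For small $\mathcal Z$, the support value of $\mathcal P\ominus\mathcal Z$ at $h_j$ is $a_j-\|h_j^\top G'\|_1$. By the linear independence above, the vectors of these $p$ values fill a set with nonempty interior in $\mathbb R^p$. They are also a semialgebraic function of $(\sigma,c_{\rm d},b_{\rm d})$, where $b_{\rm d}$ lies in the range of $A$. Thus $p\le N+n+\operatorname{rank}A$. Since $G$ maps the null space of $A$ onto $\mathbb R^n$, we have $\operatorname{rank}A\le N-n$, and so $N\ge p/2$.

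## VI. Lower Bounds under a Factor $\lambda$

### A. Overview

Linear independence does not survive a multiplicative error, so we replace it by near-orthogonality. A function between $|t|$ and $\lambda|t|$ has a corner at zero, which a high-frequency test function can detect. Test functions attached to separated hyperplanes are almost orthogonal, so a short factorization cannot correlate with all of them.

Near-orthogonality of strip functions is the idea behind Roth's work on the Heilbronn problem and the high-low method; see [10]. Bounding approximate rank by correlation with a matrix of small spectral norm is standard in communication complexity [11].

### B. Test Functions

Unit vectors $h_1,\dots,h_q$ are *$\delta$-separated* if $\|h_j\pm h_k\|_2\ge\delta>0$ for all $j\neq k$ and both signs. For $q\ge2$, this forces $\delta\le\sqrt2$.

**Lemma 3.** There is an absolute constant $c_0\in(0,\frac1{10}]$ with the following property. Let $h_1,\dots,h_q$ be $\delta$-separated, with $q\ge2$ and $q\delta\ge1$. Let $g$ be a standard Gaussian vector, and for $\lambda\geq1$ put

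$$t_j=h_j^\top g,\qquad\eta=c_0/\lambda,\qquad\omega=2\sqrt{\ln q},\qquad\rho=\eta\delta/\omega.$$

Then there are bounded functions $X_1,\dots,X_q$ of $g$ such that:

- i) $\mathbb E[X_jM]\ge\rho^2/5$ for every random variable $M$ with $|t_j|1_{\{|t_j|\le\rho\}}\le M\le\lambda|t_j|$;
- ii) the matrix $(\mathbb E[X_jX_k])_{j,k}$ has spectral norm at most $2\rho/\eta$.

*Proof.* We use the Fourier transform $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$. Fix a real even Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. Put $C=\int(1+|t|)|\psi''(t)|\,dt$ and $c_0=1/(10(1+C))$. With $\psi_\eta(t)=\eta\psi(\eta t)$, define

$$\chi_0=1_{[-1,1]}-\eta^{-1}1_{[-\eta,\eta]},\qquad\chi=\chi_0-\chi_0*\psi_\eta,\qquad X_j=\chi(t_j/\rho).$$

Then $\hat\chi$ vanishes on $[-\eta,\eta]$. Moreover, $|\hat\chi|\le4$ and $\|\chi\|_2^2\le\|\chi_0\|_2^2\le2/\eta$.

To prove i), note that $\chi_0$ is even and has integral zero. Integrating twice gives $\chi_0=w''$, where $w$ is supported in $[-1,1]$ and $|w'|\le1$. In particular, $\|w\|_1\le1$. Since $\chi_0*\psi_\eta=w*\psi_\eta''$,

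$$\int|t|\,|(\chi_0*\psi_\eta)(t)|\,dt\le\int(1+|t|)|\psi_\eta''(t)|\,dt\le C\eta.$$

The density of $t_j$ is at most $0.4$ everywhere and at least $0.24$ on $[-\rho,\rho]\subseteq[-1,1]$. Estimating the three terms of $\chi$ separately gives

$$\mathbb E[X_jM]\ge\rho^2(0.24-0.4\lambda\eta-0.4\lambda C\eta)=\rho^2/5.$$

To prove ii), first observe that $\mathbb E[X_j^2]\le0.4\rho\|\chi\|_2^2\le\rho/\eta$. For $j\ne k$, separation gives

$$\|\xi h_j+\xi'h_k\|_2^2\ge(1-|h_j^\top h_k|)(\xi^2+\xi'^2)\ge\tfrac{\delta^2}2(\xi^2+\xi'^2).$$

The Fourier transform of $\chi(\cdot/\rho)$ is bounded by $4\rho$ and vanishes for $|\xi|\le\omega/\delta$. Parseval's identity, applied with the joint density of $(t_j,t_k)$, yields

$$|\mathbb E[X_jX_k]|\le\Big(\frac{4\rho}{2\pi}\int_{|\xi|\ge\omega/\delta}e^{-\delta^2\xi^2/4}d\xi\Big)^2\le\Big(\frac{8\eta}{\pi\omega^2}\Big)^2e^{-\omega^2/2}\le\frac1{\omega q^2}.$$

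The off-diagonal entries of a row therefore have absolute sum at most $1/(\omega q)\le\delta/\omega=\rho/\eta$. The matrix is symmetric, so ii) follows. ∎

### C. The Lower Bound

**Theorem 2.** There is an absolute constant $c_1>0$ such that the following holds under Assumption 1. If $q\ge2$ of the unit facet normals of $\mathcal P$ are $\delta$-separated, then for every $\lambda\ge1$,

$$r_\lambda(\mathcal P)\ge c_1\max\left\{\frac{q\delta^2}{\lambda^5\ln q},\ \frac{\sqrt{q\delta}}{\lambda^2(\ln q)^{1/4}}\right\}.$$

*Proof.* If $q\delta<1$, the claim follows from $r_\lambda\ge1$ for small $c_1$. Otherwise let $N=r_\lambda(\mathcal P)$. Take $y_j$ and $s=s(g)$ from Proposition 1, and take $X_j$ from Lemma 3. Put $v=\lambda\rho$ and $\kappa=\sqrt{2\rho/\eta}$.

Let $\phi$ be a continuous function on $[0,\infty)$ with $0\le\phi(x)\le x$, and with $\phi(x)=x$ for $x\le v$. If $|t_j|\le\rho$, then (3) shows that every product $y_{ji}s_i$ is at most $v$. So $M=\sum_i\phi(y_{ji}s_i)$ meets the condition of Lemma 3 i), and

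$$\frac{q\rho^2}5\le\sum_{i=1}^N\sum_{j=1}^q\mathbb E[X_j\,\phi(y_{ji}s_i)]. \tag{6}$$

For fixed $\alpha_j\in L^2(0,\infty)$ and random $\beta\in L^2(0,\infty)$, Lemma 3 ii) and the Cauchy–Schwarz inequality give

$$\sum_j\mathbb E\Big[X_j\int\alpha_j\beta\Big]\le\kappa\Big(\sum_j\|\alpha_j\|_2^2\Big)^{1/2}\big(\mathbb E\|\beta\|_2^2\big)^{1/2}. \tag{7}$$

We apply (7) for each $i$, with two choices of $\phi$. In both, $\alpha_j=0$ if $y_{ji}=0$, and $\beta=0$ if $s_i=0$.

First let $\phi(x)=\min(x,v)$. Then $\phi(y_{ji}s_i)=\int\alpha_j\beta$ for

$$\alpha_j=1_{[0,y_{ji}]},\qquad\beta=s_i1_{[0,v/s_i]}.$$

Their squared norms are $y_{ji}$ and $vs_i$. By (3), $\sum_{i,j}y_{ji}\mathbb E s_i\le\lambda q$. Hence

$$\frac{q\rho^2}5\le\kappa\sum_i\Big(v\sum_jy_{ji}\mathbb Es_i\Big)^{1/2}\le\kappa\sqrt{Nv\lambda q}.$$

This gives $N\ge q\rho^2\eta/(50\lambda^2)=c_0^3q\delta^2/(200\lambda^5\ln q)$.

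Next let $\phi(x)=\min(x,v^2/x)$, with $\phi(0)=0$. We can now take

$$\alpha_j=y_{ji}^{-1}1_{[0,y_{ji}^2]},\qquad\beta=s_i1_{[0,v^2/s_i^2]},$$

whose norms are at most $1$ and $v$. Hence $q\rho^2/5\le N\kappa v\sqrt q$, that is, $N\ge c_0\sqrt{q\delta/\omega}/(5\sqrt2\lambda^2)$. ∎

## VII. Smaller CG-Reps for Every $\lambda>1$

For integers $n,L\ge2$, let $\mathcal P_{n,L}$ be the discretized paraboloid defined by $0\le x_i\le L-1$ for $i<n$, by $x_n\le nL^2$, and by

$$x_n\ge\sum_{i<n}(2u_ix_i-u_i^2)\qquad\text{for all }u\in\{0,\dots,L-1\}^{n-1}. \tag{8}$$

Each inequality in (8) defines a facet, because its right side is the unique largest one near $(x_1,\dots,x_{n-1})=u$. By Theorem 1, $r_1(\mathcal P_{n,L})=L^{n-1}+n-1$.

The next lemma handles a whole line of facets with logarithmically many generators. As in [8], the generators are organized by dyadic scale. Here they must also express every affine function with almost no cancellation.

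**Lemma 4.** Let $0<\varepsilon\le1$, $R=2^J\ge2$ and $I=\{0,\dots,R-1\}$. There is a matrix $\Phi\ge0$, with rows indexed by $I$ and $O(\varepsilon^{-2}J)$ columns, and for each affine function $f$ a vector $\gamma(f)$, such that:

- i) $\Phi\gamma(f)=f$ on $I$;
- ii) if $S(u)=(u-a)^2+d$ with $0\le a<R$ and $d\le R^2$, and if finitely many affine functions $f_l$ satisfy $S\ge(1+\varepsilon)\sum_l|f_l|$ on $\mathbb Z$, then
$$S|_I-\sum_l\Phi|\gamma(f_l)|\in\operatorname{cone}(\Phi).$$

*Proof.* Put $B=\lceil800/\varepsilon\rceil$, $k=25B$ and $K=4k^2$. All functions below are defined on $\mathbb Z$.

A *$j$-cell* is a level set of $u\mapsto\lfloor u/2^j\rfloor$. The *pieces* of level $j\geq1$ are the $(j-1)$-cells, and those of level $0$ are single points. For a real anchor $z$, let $e_j(u)=\lfloor u/2^j\rfloor-\lfloor z/2^j\rfloor$. Then

$$|e_{j-1}-2e_j|\le1,\qquad|u-z-2^je_j(u)|<2^j. \tag{9}$$

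Shifting $u$ by $K2^j$ shifts $e_j$ by $K$.

*The columns.* For $0\le j\le J$, there are at most $2K$ pieces of level $j$ modulo $K2^j$. For each one, with endpoints $u_0<u_1$, take the four nonnegative functions

$$\frac{u_1-u}{u_1-u_0},\qquad\frac{u-u_0}{u_1-u_0},\qquad4^j\pm(u-u_0)(u_1-u).$$

For a one-point piece, take the constant $1$ instead. Extend each function by zero to the rest of a period, and then with period $K2^j$. The columns of $\Phi$ are the restrictions of these functions to $I$, together with $u$ and $R-1-u$. There are at most $8K(J+1)+2$ columns.

Call a $K2^j$-periodic function *admissible at level $j$* if, on each piece, it is either

- affine and nonnegative, or
- a quadratic with leading coefficient $\pm1$ and values at least $4^j$.

In the second case, subtracting one of the two quadratic columns leaves a nonnegative affine function. So admissible functions restrict to elements of $\operatorname{cone}(\Phi)$.

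*Proof of i).* Suppose first that $f(u)=\tau(u-z)$ with $\tau\neq0$ and $z\in[0,R)$, and use the anchor $z$. Define $T_j(u)=f(u')$ if some $u'\equiv u\pmod{K2^j}$ has $|e_j(u')|\le1$, and $T_j(u)=0$ otherwise. Let $T_{-1}=0$.

On $I$ we have $f=T_J=\sum_{j=0}^J(T_j-T_{j-1})$. The $j$th term is $K2^j$-periodic and affine on each piece of level $j$. Its values at the endpoints of the pieces define $\gamma(f)$. Then $\Phi|\gamma(f)|=\sum_jm_j^f$ on $I$, where $m_j^f$ interpolates $|T_j-T_{j-1}|$ affinely between these endpoints. By (9),

$$0\le m_j^f\le3|\tau|2^j. \tag{10}$$

We claim that

$$\sum_jm_j^f\le(1+24/K)|f|\quad\text{on }\mathbb Z. \tag{11}$$

Fix $u$. At a level with $|e_j(u)|\le K/2-2$, no nonzero shift of $u$ contributes to $T_j$ or $T_{j-1}$. On the piece of $u$, we then have

$$T_j-T_{j-1}=f\cdot\big(1_{\{|e_j|\le1\}}-1_{\{|e_{j-1}|\le1\}}\big),$$

where the last indicator is zero for $j=0$. The indicators are nondecreasing in $j$, so at most one such level contributes. At that level the piece is a point or has $|e_{j-1}|\ge2$. Thus $f$ has constant sign on it, and the contribution is $|f(u)|$.

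At every other level, (9) gives $2^j\le4|u-z|/K$. By (10), these levels contribute at most $24|f(u)|/K$ in total. This proves (11).

Every remaining affine function $f$ has constant sign on $I$. We express it with the columns $u$ and $R-1-u$, so that $\Phi|\gamma(f)|=\pm f$ on $I$.

*Proof of ii).* Let $m_j$ be the sum of the $m_j^{f_l}$ over the $f_l$ of the first kind. Let $m_*$ be the sum of the affine functions $\pm f_l$ over the others. Define

$$F_j=S-m_*-\sum_{j<i\le J}m_i,\qquad-1\le j\le J.$$

We must show that $F_{-1}|_I\in\operatorname{cone}(\Phi)$. For $j\ge0$, the function $F_j$ is a monic quadratic on each $j$-cell. From (11), $24/K\le\varepsilon/2$ and $|m_*|\le S$, we obtain

$$\varepsilon S/4\le F_j\le2S\quad\text{on }\mathbb Z,\qquad -1\le j\le J. \tag{12}$$

Since $S\ge0$ on $\mathbb Z$, we have $d\ge-1/4$. Let $D=\lceil\sqrt{\max(d,1)}\rceil\le R$. The values of $S$ at $\lfloor a\rfloor\pm D$ sum to at most $7D^2$, so the absolute slopes of the $f_l$ sum to at most $7D/2$. By (10), $m_j\le12D2^j$.

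Let $j_0\le J$ be the least $j\ge0$ with $D\le B2^j$. Then

$$m_j\le12B4^j\quad\text{and}\quad d\le B^24^j\qquad\text{for }j\ge j_0. \tag{13}$$

From now on the anchor is $a$. Let $\nu_j(u)$ be the distance from $e_j(u)$ to $K\mathbb Z$. For $j_0\le j\le J$, define

$$Q_j(u)=\begin{cases}F_j(u')&\text{if }u'\equiv u\pmod{K2^j}\text{ and }|e_j(u')|\le k,\\4^j\nu_j(u)&\text{if }\nu_j(u)>k.\end{cases}$$

Since $Q_J=F_J$ on $I$, the following identity holds on $I$:

$$F_{-1}=\Big(Q_{j_0}-\sum_{i\le j_0}m_i\Big)+\sum_{j_0<j\le J}E_j,\qquad E_j=Q_j-Q_{j-1}-m_j. \tag{14}$$

Consider the first term. If $j_0=0$, each of its values equals some $F_{-1}(u')\ge0$ or exceeds $k-12B>0$. So it is admissible at level $0$.

If $j_0>0$, then $2^{j_0}<2D/B$ and $d\ge D^2/4$. Where $\nu_{j_0}\le k$, Eq. (12) gives $Q_{j_0}\ge\varepsilon D^2/16\ge25D2^{j_0}$. Elsewhere $Q_{j_0}\ge k4^{j_0}\ge25D2^{j_0}$. As $D\ge2^{j_0}$, the function $Q_{j_0}-24D2^{j_0}$ is admissible at level $j_0$. The first term of (14) is the sum of this function, a nonnegative constant, and the admissible functions $12D2^i-m_i$ for $i\le j_0$.

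It remains to show that $E_j$ is admissible at level $j$. It is $K2^j$-periodic, and on each piece it is a polynomial of degree at most two whose quadratic coefficient is $0$ or $\pm1$. Fix a piece, shifted so that $|e_j|=\nu_j$. There are four cases.

1. Suppose $|e_{j-1}|\le k$. Then $|e_j|\le k$, and $E_j=F_j-F_{j-1}-m_j=0$.

2. Suppose $|e_{j-1}|>k$ and $|e_j|\le k$. Then $\nu_{j-1}=|e_{j-1}|\le2k+1$ and $|u-a|\ge k2^{j-1}$. By (12) and $\varepsilon k\ge20000$,
$$E_j=F_{j-1}-4^{j-1}\nu_{j-1}\ge4^{j-1}\big(\tfrac\varepsilon4(k^2-1)-2k-1\big)\ge4^j.$$

3. Suppose $|e_j|>k$ and $\nu_{j-1}>k$. Since $\nu_{j-1}\le2\nu_j+1$, Eq. (13) gives
$$E_j\ge4^j\big(\tfrac12\nu_j-\tfrac14-12B\big)\ge4^j.$$

4. Suppose $|e_j|>k$ and $\nu_{j-1}\le k$. Then $|e_{j-1}|\ge K-k$, so $\nu_j\ge(K-k-1)/2$. By (9), (12) and (13), $Q_{j-1}\le2((k+1)^2+B^2)4^{j-1}\le k^24^j$. Hence
$$E_j\ge4^j\big(\tfrac12(K-k-1)-k^2-12B\big)\ge4^j.$$

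Every term of (14) therefore restricts to an element of $\operatorname{cone}(\Phi)$. ∎

**Theorem 3.** For $n,L\ge2$ and $0<\varepsilon\le1$,

$$r_{1+\varepsilon}(\mathcal P_{n,L})=O\big(\varepsilon^{-2}L^{n-2}\log(nL)\big),$$

with an absolute implied constant.

*Proof.* Let $R$ be the least power of two with $R\ge nL$. Split the rows of (8) into $L^{n-2}$ groups by fixing $u_2,\dots,u_{n-1}$. Within a group, the slack of a point $x\in\mathcal P_{n,L}$ is

$$S(u_1)=(u_1-x_1)^2+d,\qquad d\le2nL^2\le R^2.$$

Because $0\le x_1\le L-1$, its minimum over $\mathbb Z$ is attained in $\{0,\dots,L-1\}$. So the inequalities of the group hold on $\mathcal P_{n,L}$ for all $u_1\in\mathbb Z$.

The normal of row $u$ is $h_u=(2u,-1)$. For each generator $g_l$ of $\mathcal Z$, the function $f_l(u_1)=h_u^\top g_l$ is affine. If $x\in\mathcal P_{n,L}\ominus(1+\varepsilon)\mathcal Z$, then $S\ge(1+\varepsilon)\sum_l|f_l|$ on $\mathbb Z$.

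Form a block-diagonal matrix as follows. Each group receives the first $L$ rows of the matrix in Lemma 4, and the other $2n-1$ inequalities receive an identity block. Column $l$ of $\Gamma_0$ consists of the vectors $\gamma(f_l)$ for the groups and the values $h^\top g_l$ for the other inequalities. It does not depend on $x$. Lemmas 1 and 4 verify (5), and Proposition 2 applies. ∎

**Remark 3.** The matrix $\Gamma$ in Theorem 3 is explicit. We do not claim that it minimizes the heuristic objective used in [4]. We have also not optimized the constants, which are too large for practical use.

## VIII. Examples

Table I summarizes the examples, for fixed $\lambda>1$. The notations $\tilde\Omega$ and $\tilde O$ hide powers of $\log L$.

| Minuend | Generators in a compact CG-Rep | $r_\lambda$ | $r_1$ |
|---|---|---|---|
| $\mathcal Y_n$ | $n(n+1)/2$ | $\Omega(2^n/n^2)$ | $2^n-1$ |
| $\mathcal P_{2,L}$ | $O(\log L)$ | $\Theta(\log L)$ | $L+1$ |
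| $\mathcal P_{3,L}$ | $O(\log L)$ | $\tilde\Omega(\sqrt L)$, $\tilde O(L)$ | $L^2+2$ |
| $\mathcal P_{n,L}$, fixed $n\ge4$ | $O(\log L)$ | $\tilde\Omega(L^{n-3})$, $\tilde O(L^{n-2})$ | $L^{n-1}+n-1$ |

*Table I. Numbers of generators with and without an accuracy guarantee.*

**Example 1.** For $n\ge2$, let $\mathcal Y_n\subseteq\mathbb R^n$ be the zonotope generated by the standard basis vectors $\mathbf e_i$ and the differences $\mathbf e_i-\mathbf e_j$, $i<j$. It is an affine image of a permutahedron. Its facet directions are spanned by the $2^n-1$ nonzero $0/1$ vectors.

The squared cosine of the angle between two such vectors is at most $1-1/n$, so the unit normals are $n^{-1/2}$-separated. Theorems 1 and 2 give

$$\Omega\big(2^n/(n^2\lambda^5)\big)\le r_\lambda(\mathcal Y_n)\le2^n-1.$$

Thus, for $\lambda$ polynomial in $n$, the H-Rep construction is optimal up to a polynomial factor.

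No finite $\lambda$ avoids exponential size. For $S,T\subseteq\{1,\dots,n-1\}$, take $h_S=(1_S,1)$ and $g_T=(1_T,-1)$, so that $h_S^\top g_T=|S\cap T|-1$. By (3), each of the $N$ product sets

$$\{S\mid y_{S,i}>0\}\times\{T\mid s_i(g_T)>0\}$$

avoids the pairs with $|S\cap T|=1$. Together they cover all $3^{n-1}$ disjoint pairs. Lemma 2 gives $r_\lambda(\mathcal Y_n)\ge(3/2)^{n-1}$ for every $\lambda\ge1$.

**Example 2.** Theorem 3 gives $r_\lambda(\mathcal P_{2,L})=O(\log L)$ for fixed $\lambda>1$. This order is optimal, since a polytope with an $N$-generator CG-Rep has at most $3^N$ nonempty faces.

The maximum over $u$ in (8) separates by coordinate. So $\mathcal P_{n,L}$ is a linear image of the product of $n-1$ copies of $\mathcal P_{2,L}$ and a segment, intersected with $\{x_n\le nL^2\}$. The standard CG-Rep operations [2], [3] then represent it with $O(n\log L)$ generators.

For a lower bound, rescale $x_n$ so that the normals of (8) are proportional to $(u/L,-1)$. These vectors have norm at most $\sqrt n$, and any two of them have a $2\times2$ minor of absolute value at least $1/L$. The unit normals are therefore $1/(nL)$-separated. Theorem 2 with $q=L^{n-1}$ gives the lower bounds in the last two rows of Table I.

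In particular, already in $\mathbb R^3$ there are CG-Reps with $N$ generators whose sets need $2^{\Omega(N)}$ generators for any fixed $\lambda$.

## IX. Conclusion & Future Work

A CG-Rep that makes the two-step approach exact for all zonotopic subtrahends needs as many generators as the minuend has facet directions, and this number suffices. With well-separated normals, nearly as many are needed for an approximate guarantee. With crowded normals, an arbitrarily small loss of accuracy can give an exponential saving.

Two questions remain open. For $n\ge3$, our bounds do not determine the exponent of $L$ in $r_\lambda(\mathcal P_{n,L})$. We also do not know whether, for fixed $\lambda>1$, every polygon with an $N$-generator CG-Rep has a $\lambda$-rich CG-Rep of size polynomial in $N$.

The lower bounds do not apply to a CG-Rep built for one given subtrahend. They show that an enrichment scheme with polynomial size and a worst-case accuracy guarantee must use information about the subtrahend.
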